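# Congenial Privacy at the Cost of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privatized table can be made to respect mandated invariants by projecting its noise or by conditioning it. Gong and Meng advocate conditioning and accept heavier computation as its price. We ask how many projections that price amounts to. For Laplace noise on $d$ cells and any system of linear equality invariants, $O(\log d)$ suffice. We construct a Gibbs sampler in which each sweep costs about one weighted least squares projection. After $t\ge\log_2(4d)$ sweeps, the density of the release is within a factor $\exp\{2^{2-t}d\log(3d)\}$ of its target at every point, whatever the invariants. A run of fixed length therefore satisfies pure differential privacy. A second algorithm gives exact draws in an expected $O(\log d)$ sweeps, with running time independent of both the data and the noise. For hierarchical invariants its expected cost is $O(d\log d)$. The method also samples exactly from any central section of the cross-polytope, and it conditions Cauchy and Student noise, which are not log-concave.

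## 1 Conditioning as computation

### 1.1 A promise kept only in the limit

An agency that adds noise to a table is often obliged to leave certain totals untouched. The usual remedy is to project the noisy table onto the set of tables with the right totals. Gong and Meng [11] proposed instead to draw the noise from its conditional distribution given these invariants, and called the result *congenial*. The release then has a likelihood that an analyst can write down.

The privacy guarantee, however, belongs to a distribution, while the public receives the output of a program. If the program is a Markov chain, the two agree only in the limit. A statistician estimating a posterior probability can tolerate a small error in total variation. A curator promising pure differential privacy cannot, because the promise concerns probability ratios for all events, however rare. Gong and Meng regard computation as the first price of their proposal, and they leave open whether its guarantee survives stopping the chain.

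For Gaussian noise and linear equality invariants this price vanishes, since conditioning and projection coincide [10]. The two-bin example of [11] shows that they differ for Laplace noise. This suggests measuring one method in units of the other:

> *How many projections does it take to condition Laplace noise?*

### 1.2 The price of congeniality

We show that the work of logarithmically many projections suffices, uniformly over all linear equality invariants. Theorem 2.3 treats a run of fixed length, and Theorem 2.4 treats exact sampling. Neither involves a condition number, a warm start or a convergence diagnostic.

Earlier implementations use Metropolis chains. Gong and Meng use an independence sampler, and Liu et al. [16] use a Metropolis–Hastings scheme for geographic hierarchies. Dharangutte et al. [7] work on lattices, assess convergence empirically, and pay for the remaining error with an additive $\delta$. Seeman, Reimherr and Slavković [23] obtain exact draws from uniformly ergodic chains, at a cost governed by a minorization constant that must be supplied.

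The congenial Laplace mechanism is also a $K$-norm mechanism [12], with $K$ a section of the cross-polytope. General convex-body and log-concave samplers therefore apply, including some with multiplicative error guarantees [15, 17]. Their step counts are powers of the dimension and depend on how well the body is rounded. Joseph and Yu [14] put the cost of a generic polytope implementation in dimension $k$ at $\tilde O(k^{3+\omega})$, where $\omega$ is the matrix multiplication exponent, and they give nearly quadratic samplers for three particular bodies. To our knowledge, no previous sampler handles every section of the cross-polytope within a logarithmic factor of the cost of least squares.

Several of our ingredients are borrowed. The Laplace law is a scale mixture of normals [2], a fact that underlies the Bayesian lasso [21] and determinant formulas for sections of the cross-polytope [8, 19]. Following a contraction by one smoothing step is the idea of one-shot coupling [22]. Our exact sampler adapts the time reversal of Fill, Machida, Murdoch and Rosenthal [9]. The new ingredient is that, once the noise is integrated out, the Gibbs update of each latent variance contracts by a factor of two for *every* value of its random input. It is a random counterpart of the iteration of Cohen and Peng for Lewis weights [4].

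### 1.3 The congenial Laplace mechanism

Let $s:\mathcal X\to\mathbb R^d$ be a query. The invariants are $As(x)=a$, where $A$ is an $m\times d$ matrix of rank $m<d$ with columns $a_1,\dots,a_d$. Write $\mathcal X^*$ for the conforming databases, $V=\ker A$, and $k=d-m$.

**Definition 1.1.** The congenial Laplace mechanism with budget $\epsilon$ per cell is $M^*(x)=s(x)+U/\epsilon$, where $U$ has density
$$p^*(u)\propto\exp(-\|u\|_1),\qquad u\in V,$$
with respect to Lebesgue measure on $V$.

The normalizing constant does not involve $x$. Hence, as noted in [16], for all $x,x'\in\mathcal X^*$ and all events $E$,
$$P(M^*(x)\in E)\le \exp\{\epsilon\|s(x)-s(x')\|_1\}\,P(M^*(x')\in E).\tag{1.1}$$

Unequal budgets are handled by rescaling the columns of $A$. A cell determined by the invariants receives no noise, and a cell with $a_i=0$ receives independent noise. We remove both kinds and assume throughout that
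$$a_i\ne0\quad\text{and}\quad u_i\not\equiv0\text{ on }V,\qquad i=1,\dots,d.\tag{1.2}$$

We count operations in real arithmetic. Uniform variates, elementary functions, the standard normal survival function $\bar\Phi$ and its inverse have unit cost.

### 1.4 Least squares with random weights

For $\tau\in(0,\infty)^d$, let $T=\operatorname{diag}(\tau)$ and
$$\Pi_\tau z=\operatorname*{argmin}_{u\in V}\sum_i\frac{(u_i-z_i)^2}{\tau_i}=z-TA^\top(ATA^\top)^{-1}Az .$$
Let $\phi_\tau$ be the density on $V$ of $\Pi_\tau Z$, where $Z\sim N(0,T)$. The known mixture representation takes the following form.

**Proposition 1.2.** *We have $p^*(u)=\int\phi_\tau(u)\mu(\tau)\,d\tau$, where $\mu$ is the probability density*
$$\mu(\tau)\propto\det(ATA^\top)^{-1/2}\exp\Big(-\tfrac12\sum_i\tau_i\Big).\tag{1.3}$$

*Proof.* The Gaussian vectors $\Pi_\tau Z$ and $AZ$ are uncorrelated, so $\phi_\tau$ is the conditional density of $Z$ given $AZ=0$. The density of $Z$ at $u\in V$ is therefore $c\det(ATA^\top)^{-1/2}\phi_\tau(u)$, with $c$ depending only on $A$. Averaging the density of $Z$ over independent $\tau_i\sim\chi^2_2$ gives $2^{-d}e^{-\|u\|_1}$. This proves the identity up to a constant, and integrating over $V$ shows that (1.3) can be normalized. ∎

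Congenial noise is thus a single projection of Gaussian noise, provided the weights have the law $\mu$.

**Example 1.3 (one total).** If $A=(1,\dots,1)$, then $S=\sum_i\tau_i$ is $\chi^2_{2d-1}$, and $\tau/S$ is independent of $S$ and uniform on the simplex. Hence
$$\operatorname{Var}(U_1)=\mathbb E(\tau_1-\tau_1^2/S)=\frac{(2d-1)(d-1)}{d(d+1)}.$$
The values $1/2$ and $5/6$ at $d=2,3$ agree with the calculations in [11] and [16].

With overlapping invariants, the determinant couples the weights and no such direct description is available.

## 2 Constructing the sampler

### 2.1 One variance at a time

Define $r_i(\tau)$ by
$$\frac1{r_i(\tau)}=\min\Big\{\sum_{j\ne i}\frac{u_j^2}{\tau_j}:u\in V,\ u_i=1\Big\}=a_i^\top G_i^{-1}a_i,\qquad G_i=\sum_{j\neq i}\tau_ja_ja_j^\top.\tag{2.1}$$
By (1.2), $G_i$ is invertible and $0<r_i<\infty$. Statistically, $r_i$ is the variance of the best linear unbiased estimate of cell $i$ from the other cells. It does not depend on $\tau_i$.

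Since $\det(ATA^\top)=\det(G_i)(1+\tau_i/r_i)$, the conditional density of $\tau_i$ under $\mu$ is $q_{r_i(\tau)}$, where
$$q_r(y)\propto(y+r)^{-1/2}e^{-y/2},\qquad y>0.$$
Its distribution and quantile functions are
$$F_r(y)=1-\frac{\bar\Phi(\sqrt{y+r})}{\bar\Phi(\sqrt r)},\qquad Q_r(\xi)=\Big[\bar\Phi^{-1}\big\{(1-\xi)\bar\Phi(\sqrt r)\big\}\Big]^2-r.\tag{2.2}$$
Write $Q_0$ and $Q_\infty$ for the quantile functions of the limiting laws $\chi^2_1$ and $\chi^2_2$.

**Lemma 2.1.** *Let $0<r\le r'<\infty$. For all $\xi\in(0,1)$ and $y>0$:*

- (a) $Q_0(\xi)\le Q_r(\xi)\le Q_{r'}(\xi)\le Q_\infty(\xi)$;
- (b) $Q_{r'}(\xi)\le\sqrt{r'/r}\;Q_r(\xi)$;
- (c) $|\log q_{r'}(y)-\log q_r(y)|\le\frac12\log(r'/r)$.

*Proof.* The ratio $q_{r'}/q_r$ is proportional to $\{(y+r)/(y+r')\}^{1/2}$, which is nondecreasing in $y$. The likelihood ratios involving the two limiting laws are monotone in the same direction. This gives (a).

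The supremum and infimum of $q_{r'}/q_r$ differ by the factor $\sqrt{r'/r}$. They lie on opposite sides of $1$, because both densities integrate to one. This gives (c).

For (b), let $Y\sim q_r$ and $W=\sqrt{Y+r}-\sqrt r$. Then $W$ has density proportional to $\exp(-\sqrt r\,w-w^2/2)$ on $w>0$. By the likelihood ratio ordering, its $\xi$-quantile $w_r$ decreases in $r$. Since $Y=2\sqrt r\,W+W^2$,
$$Q_{r'}(\xi)=2\sqrt{r'}\,w_{r'}+w_{r'}^2\le2\sqrt{r'}\,w_r+w_r^2\le\sqrt{r'/r}\;Q_r(\xi).\qquad∎$$

### 2.2 Every sweep halves the distance

For $\xi\in(0,1)^d$, the *sweep* $\Psi_\xi$ replaces $\tau_i$ by $Q_{r_i(\tau)}(\xi_i)$ for $i=1,\dots,d$ in turn, always using the current $\tau$. With uniform $\xi$ this is a systematic-scan Gibbs step. Its transition density is
$$K(\tau,z)=\prod_{i=1}^d q_{r_i(z_{<i},\tau_{>i})}(z_i).$$

A sweep in the reverse order, from $z$ to $\tau$, has density $\tilde K(z,\tau)=\prod_iq_{r_i(z_{<i},\tau_{>i})}(\tau_i)$. The ratio of the two $i$th factors is $\mu(z_{\le i},\tau_{>i})/\mu(z_{<i},\tau_{\ge i})$. These ratios telescope, so for every $\tau$ and $z$,
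$$\mu(\tau)K(\tau,z)=\mu(z)\tilde K(z,\tau).\tag{2.3}$$
In particular, the $t$-step density $K^t$ satisfies $\int\mu(\tau)K^t(\tau,z)\,d\tau=\mu(z)$ at every $z$.

Let $\mathbf 1=(1,\dots,1)$, and put
$$\rho(\tau,\tau')=\max_i\Big|\log\frac{\tau_i}{\tau'_i}\Big|,\qquad R(\xi)=\max_i\max\{\log Q_\infty(\xi_i),\,-\log Q_0(\xi_i)\}.$$

**Lemma 2.2.** *For all $\tau,\tau',z,\xi$ and all $t\ge1$:*

- (a) $\rho(\Psi_\xi\tau,\Psi_\xi\tau')\le\frac12\rho(\tau,\tau')$;
- (b) $K^t(\tau,z)\le\exp\{d\,2^{-t}\rho(\tau,\tau')\}\,K^t(\tau',z)$;
- (c) $\rho(\Psi_\xi\tau,\mathbf 1)\le R(\xi)$.

*Moreover, for uniform $\xi$ and $0\le\kappa\le1/4$,*
$$(3d)^{-4\kappa}\le\mathbb E e^{-\kappa R(\xi)}\le\mathbb E e^{\kappa R(\xi)}\le(3d)^{4\kappa}.\tag{2.4}$$

*Proof.* By (2.1), $r_i$ is nondecreasing in each coordinate, and $r_i(c\tau)=c\,r_i(\tau)$. Therefore
$$|\log r_i(\tau)-\log r_i(\tau')|\le\rho(\tau,\tau').\tag{2.5}$$

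Suppose two states are within distance $\Delta$. By (2.5) and Lemma 2.1(a,b), updating coordinate $i$ in both with the same $\xi_i$ brings that coordinate within $\Delta/2$ on the logarithmic scale. The states remain within $\Delta$, so the argument applies to each coordinate in turn. This proves (a).

By (2.5) and Lemma 2.1(c), each factor of $K(\tau,z)$ is at most $e^{\rho(\tau,\tau')/2}$ times the corresponding factor of $K(\tau',z)$. This is (b) for $t=1$. For general $t$, write
$$K^t(\tau,z)=\mathbb E\,K(\Psi_{\xi^{t-1}}\cdots\Psi_{\xi^1}\tau,\,z),$$
use the same uniforms for $\tau'$, and apply (a).

Part (c) follows from Lemma 2.1(a). Finally,
$$\mathbb Ee^{R/4}\le d\big\{\mathbb E(\chi_2^2)^{1/4}+\mathbb E(\chi^2_1)^{-1/4}\big\}=d\Big\{2^{1/4}\Gamma(\tfrac54)+\frac{\Gamma(\frac14)}{2^{1/4}\sqrt\pi}\Big\}<3d.$$
Jensen's inequality gives $\mathbb Ee^{\kappa R}\le(\mathbb Ee^{R/4})^{4\kappa}$ and $\mathbb Ee^{-\kappa R}\ge1/\mathbb Ee^{\kappa R}$. ∎

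The matrix $A$ enters this proof only through (2.5), which is why none of the constants depends on the invariants.

### 2.3 A finite run that keeps the promise

> **Algorithm 1 (fixed length).** Input: $A$, $s(x)$, $\epsilon$, $t$.
>
> 1. Starting from $\tau=\mathbf 1$, perform $t$ sweeps with independent uniforms.
> 2. Draw $Z\sim N(0,T)$.
> 3. Output $M_t(x)=s(x)+\Pi_\tau Z/\epsilon$.

The output satisfies the invariants exactly for every $t$. Write $p_t$ for the density of $\Pi_\tau Z$, and set
$$\eta_t=2^{2-t}\,d\log(3d).$$

**Theorem 2.3.** *Suppose $2^t\ge4d$. For every $A$, every $z\in(0,\infty)^d$ and every $u\in V$,*
$$\Big|\log\frac{K^t(\mathbf 1,z)}{\mu(z)}\Big|\le\eta_t,\qquad\Big|\log\frac{p_t(u)}{p^*(u)}\Big|\le\eta_t.\tag{2.6}$$
*Consequently, for all $x,x'\in\mathcal X^*$ and all events $E$,*
$$P(M_t(x)\in E)\le\exp\{\epsilon\|s(x)-s(x')\|_1+2\eta_t\}\,P(M_t(x')\in E).\tag{2.7}$$

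*Proof.* Let $\kappa=d2^{-t}\le1/4$ and $\tau\sim\mu$. Since $\mu(z)=\mathbb EK^t(\tau,z)$, Lemma 2.2(b) gives
$$\mathbb Ee^{-\kappa\rho(\tau,\mathbf 1)}\le\frac{\mu(z)}{K^t(\mathbf 1,z)}\le\mathbb Ee^{\kappa\rho(\tau,\mathbf 1)}.$$
By stationarity we may take $\tau$ to be the result of a sweep, so that $\rho(\tau,\mathbf 1)\le R(\xi)$. Now (2.4) proves the first bound in (2.6). Integrating against $\phi_z(u)$ proves the second. For (2.7), pass from $M_t(x)$ to $M^*(x)$, apply (1.1), and pass back to $M_t(x')$. ∎

For a counting query, $\|s(x)-s(x')\|_1$ is either zero or at least one. Algorithm 1 run with budget $\epsilon-2\eta_t>0$ therefore satisfies (1.1) itself, and each additional sweep halves the budget withheld.

A sweep takes $O(dm^2)$ operations, or $O(dk^2)$ given a basis of $V$. With fast matrix multiplication, the exponent $2$ becomes $\omega-1$. These are the standard costs of one dense weighted least squares projection, and they are proved in Appendix A.

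### 2.4 Exact draws

The remaining error can be removed by rejection. The idea is to run the chain backwards, recover the uniforms that would have driven it forwards, and reuse them from a fixed starting point.

> **Algorithm 2 (exact).** Set $t=\lceil\log_2\{12d\log(3d)\}\rceil$ and $\kappa=d2^{-t}$.
>
> 1. Set $\tau^{t+1}=\mathbf 1$. For $j=t,\dots,0$, obtain $\tau^j$ from $\tau^{j+1}$ by a random sweep in reverse order.
> 2. For $j=1,\dots,t$, find $\xi^j$ with $\Psi_{\xi^j}\tau^{j-1}=\tau^j$. Explicitly, $\xi_i^j=F_r(\tau_i^j)$ with $r=r_i(\tau^j_{<i},\tau^{j-1}_{>i})$.
> 3. Compute $\sigma=\Psi_{\xi^t}\cdots\Psi_{\xi^2}\mathbf 1$.
> 4. Accept with probability $\alpha=e^{-\kappa R(\xi^1)}K(\sigma,\mathbf 1)/K(\tau^t,\mathbf 1)$. Otherwise return to step 1.
> 5. With $\tau=\tau^0$, draw $Z\sim N(0,T)$ and output $s(x)+\Pi_\tau Z/\epsilon$.

**Theorem 2.4.** *The output of Algorithm 2 has exactly the law of $M^*(x)$. Each trial costs the equivalent of $3t+2=O(\log d)$ sweeps and is accepted with probability greater than $1/2$. The number of trials is independent of the output, and its law does not depend on $x$.*

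*Proof.* We first check that $\alpha\le1$. Lemma 2.2(c) gives $\rho(\tau^1,\mathbf 1)\le R(\xi^1)$. The same $t-1$ sweeps take $\tau^1$ to $\tau^t$ and $\mathbf 1$ to $\sigma$, so $\rho(\tau^t,\sigma)\le2^{1-t}R(\xi^1)$. The one-step case of Lemma 2.2(b) then gives $K(\sigma,\mathbf 1)\le e^{\kappa R(\xi^1)}K(\tau^t,\mathbf 1)$.

By (2.3), the path $(\tau^0,\dots,\tau^t)$ drawn in step 1 has density
$$\prod_{j=0}^t\tilde K(\tau^{j+1},\tau^j)=\Big\{\mu(\tau^0)\prod_{j=1}^tK(\tau^{j-1},\tau^j)\Big\}\frac{K(\tau^t,\mathbf 1)}{\mu(\mathbf 1)}.$$
The expression in braces is the density of a stationary forward path. Write $\mathbb E_0$ for expectation under that law.

For each $\tau$, the map $\xi\mapsto\Psi_\xi\tau$ is a bijection from $(0,1)^d$ to $(0,\infty)^d$. Under the forward law, step 2 therefore recovers the driving uniforms. Hence $\tau^0,\xi^1,\dots,\xi^t$ are independent under that law, with $\tau^0\sim\mu$. For any event $E$,
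$$\begin{aligned}P(\text{accept},\ \tau^0\in E)&=\frac{\mathbb E_0\big[1_E(\tau^0)\,e^{-\kappa R(\xi^1)}K(\sigma,\mathbf 1)\big]}{\mu(\mathbf 1)}\\&=\Big(\int_E\mu\Big)\cdot\mathbb Ee^{-\kappa R}\cdot\frac{K^t(\mathbf 1,\mathbf 1)}{\mu(\mathbf 1)},\end{aligned}$$
where we used that $\sigma$ depends only on $\xi^2,\dots,\xi^t$.

An accepted $\tau^0$ thus has law $\mu$, and Proposition 1.2 gives the law of the output. By (2.4) and (2.6), the acceptance probability is at least $e^{-2\eta_t}\ge e^{-2/3}>1/2$.

Steps 1–4 make $t+1$, $t$, $t-1$ and $2$ passes through the coordinates, respectively. The trials are independent, identically distributed and free of $x$, which proves the last assertion. ∎

The running time of a sampler can itself disclose information [3]. Here it is independent of the noise as well as the data, so (1.1) holds even if the number of trials is published with the table.

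## 3 Tables with invariants

Table 1 evaluates the two theorems. Its entries hold for every system of equality invariants. The first row corresponds to the $2\times23$ sex-by-age table of [11].

| Cells $d$ | Sweeps for $\eta_t\le10^{-6}$ | Sweeps per exact trial |
|---|---|---|
| $46$ | 30 | 38 |
| $10^6$ | 46 | 86 |
| $10^9$ | 57 | 116 |

*Table 1. Guaranteed run lengths for Algorithms 1 and 2.*

**Example 3.1 (many small totals).** Take $m$ disjoint triples of cells, each with a fixed total. The independence sampler of [11], with Laplace proposals, draws two independent coordinates in each triple and solves for the third. The target on a triple is proportional to $\exp(-|u_1|-|u_2|-|u_1+u_2|)$, which is not a product.

Its Hellinger affinity with the proposal is below one, is continuous in the proposal scale, and vanishes at both extremes of that scale. It is therefore at most some $c<1$. For the full proposal $q$, the stationary acceptance rate is
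$$\iint\min\{p^*(u)q(v),\,p^*(v)q(u)\}\,du\,dv\le\Big(\int\sqrt{p^*q}\Big)^2\le c^{2m}.$$
No choice of scale prevents this exponential decay, whereas Algorithm 2 uses an expected $O(\log m)$ sweeps.

Geographic hierarchies allow a much cheaper sweep. Let the cells be the nodes of a rooted tree. Require each internal count to equal the sum of its children, and let any subset of the counts be published exactly.

**Corollary 3.2.** *For such invariants, an exact congenial Laplace release can be drawn in expected time $O(d\log d)$.*

*Proof.* Appendix B performs a sweep and the final Gaussian draw in time $O(d)$. Apply Theorem 2.4. ∎

Census tables must also be nonnegative and integral. Our results cover these two requirements only in part.

*Nonnegativity.* Repeating Algorithm 2 until the table is nonnegative gives exactly the Laplace mechanism conditioned on both kinds of constraint. Repeating Algorithm 1 gives it within a factor $e^{\pm2\eta_t}$, however rare the event, because the error in (2.6) is multiplicative. For $s(x)\ge0$, an exact draw succeeds with probability at least
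$$\prod_i\big(1-e^{-\epsilon s_i(x)}\big).$$
This is a known peakedness inequality [18]. To see it here, note that Lemma 2.1(a) bounds a stationary $\tau$ coordinatewise by independent $\chi^2_2$ variables. Since $\operatorname{Cov}(\Pi_\tau Z\mid\tau)\preceq T$, Anderson's inequality [1] shows that every centered box is at least as likely under $p^*$ as under independent Laplace noise.

At most two repetitions are thus needed on average when every count is at least $\epsilon^{-1}\log(2d)$. Sparse tables may need exponentially many. The number of these repetitions depends on the data and must be concealed.

*Integrality.* Suppose $A$ is totally unimodular and $a$ is integral, as for hierarchies and two-way margins. For a release $y$, the polytope $\{z:Az=a,\ \lfloor y\rfloor\le z\le\lceil y\rceil\}$ has integer vertices. Choosing a random vertex with mean $y$ is unbiased controlled rounding [6]. It uses only $y$ and the invariants, so it preserves privacy on $\mathcal X^*$. It also preserves nonnegativity and moves each cell by less than one. The resulting law is a rounded congenial Laplace law, which differs from the conditioned Double Geometric law of [11].

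## 4 Fast conditioning does not require log-concavity

The Laplace law is log-concave, but our argument did not rely on that property. For $\nu>0$, consider Student noise conditioned on the invariants:
$$p_\nu^*(u)\propto\prod_i(1+u_i^2)^{-(\nu+1)/2},\qquad u\in V.$$
The case $\nu=1$ is Cauchy noise, familiar from smooth sensitivity [20]. The logarithm of each factor is $(\nu+1)/2$-Lipschitz, so $s(x)+(\nu+1)U/(2\epsilon)$ satisfies (1.1). This density has polynomial tails, and the log-concave samplers of Section 1.2 do not apply to it.

**Theorem 4.1.** *Fix $\nu>0$. For every $A$, one can sample $p^*_\nu$ exactly in an expected $O_\nu(\log d)$ sweeps. For $0<\eta<1$, a fixed run of $O_\nu(\log(d/\eta))$ sweeps has density within $e^{\pm\eta}$ of $p^*_\nu$ everywhere.*

For $\nu=1$ the sweeps use the formulas (2.2). For other $\nu$, we take the density, distribution function and quantile function of the univariate law (4.1) below as primitives.

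*Proof.* Let the columns of $B$ be a basis of $V$. We have
$$(1+u^2)^{-(\nu+1)/2}\propto\int_0^\infty y^{(\nu-1)/2}e^{-y(1+u^2)/2}\,dy.$$
Hence $p_\nu^*$ is the law of $BX$, where $X\mid\tau\sim N(0,(B^\top TB)^{-1})$ and $\tau$ has density proportional to
$$\det(B^\top TB)^{-1/2}\prod_i\tau_i^{(\nu-1)/2}e^{-\tau_i/2}.$$
Replacing $A$ by $B^\top$ interchanges the two conditions in (1.2). Define $r_i$ by (2.1) with this replacement. The conditional densities are then
$$q_r(y)\propto y^{(\nu-1)/2}(y+r)^{-1/2}e^{-y/2}.\tag{4.1}$$
Lemma 2.1(a,c) holds with the same proof, the limiting laws now being $\chi^2_\nu$ and $\chi^2_{\nu+1}$. We claim that (b) holds with exponent $\theta=1/(\nu+1)$ in place of $1/2$.

Put $h(y)=y/(y+r)$ and $\bar h=\int hq_r$. Differentiation gives
$$r\,\partial_rq_r=\tfrac12(h-\bar h)q_r,\qquad\partial_y(yq_r)=\tfrac12(\nu+1-h-y)q_r.$$
The function $J(y)=-r\,\partial_rF_r(y)-\theta yq_r(y)$ vanishes at $0$ and at $\infty$, and
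$$J'(y)=\tfrac12q_r(y)\big\{\bar h-1-(1-\theta)h(y)+\theta y\big\}.$$
The expression in braces is convex, negative at zero, and tends to infinity. It changes sign once, from negative to positive, so $J\le0$. At $y=Q_r(\xi)$ this yields
$$\frac{\partial\log Q_r(\xi)}{\partial\log r}=\frac{-r\,\partial_rF_r(y)}{yq_r(y)}\le\theta,$$
which proves the claim.

Each sweep therefore contracts by $\theta$. Lemma 2.2(b) holds with $d2^{-t}$ replaced by $\kappa=d\theta^{t-1}/2$. Also $\mathbb Ee^{\nu R/4}\le C_\nu d$, because $\mathbb E(\chi^2_\nu)^{-\nu/4}$ is finite. The proofs of Theorems 2.3 and 2.4 now apply whenever $\kappa\le\nu/4$, with $\eta_t=(4\kappa/\nu)\log(C_\nu d)$. Choose $t$ so that $\eta_t\le\eta$ for the fixed run, and so that $\eta_t\le1/3$ for the exact sampler. ∎

## 5 Discussion

### 5.1 Sections of the cross-polytope

Theorem 2.4 has a consequence that does not mention privacy.

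**Corollary 5.1.** *For any subspace $V\subset\mathbb R^d$, given by equations or by a basis, an exactly uniform point of $\{u\in V:\|u\|_1\le1\}$ can be drawn in an expected $O(d^\omega\log d)$ operations. Here $\omega>2$ is any achievable matrix multiplication exponent.*

*Proof.* Both $p^*$ and the uniform density are functions of $\|u\|_1$. In polar coordinates they therefore give the same law to $u/\|u\|_1$. Draw $U\sim p^*$ and an independent uniform $\zeta\in(0,1)$, and return $\zeta^{1/k}U/\|U\|_1$. The cost follows from Theorem 2.4 and Appendix A. ∎

### 5.2 Other interpretations of the sampler

Cohen and Peng [4] compute $\ell_1$ Lewis weights by repeatedly replacing each weight with the square root of a least squares variance. That variance is monotone and homogeneous in the weights, so the square root halves logarithmic errors. Lemma 2.1(b) shows that every quantile of our Gibbs update grows no faster than a square root. Their deterministic argument thus carries over to a Markov chain, path by path.

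The sampler also serves the analyst. Under a flat prior on $\{s:As=a\}$, the posterior of the confidential table given the release $y$ is the law of $y-U/\epsilon$. The curator's program therefore produces exact, independent posterior imputations.

### 5.3 Future directions

Several questions remain open. Can the logarithmic factor be removed? Is there an equally cheap exact sampler for Double Geometric noise under totally unimodular invariants, where the determinant in (1.3) gives way to a lattice sum? Can nonnegativity be imposed efficiently on sparse hierarchies? A comparable result for arbitrary inequalities would be much stronger than ours, since letting $\epsilon\to0$ gives uniform sampling from an arbitrary polytope. Finally, our guarantees assume real arithmetic, and a deployed version would need a finite-precision analysis.

## Appendix A. The cost of a sweep

Every pass in either algorithm repeats two operations: compute $r_i$, then change $\tau_i$.

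Maintain $H=(ATA^\top)^{-1}$. The Sherman–Morrison formula gives
$$a_i^\top Ha_i=\frac{1}{r_i+\tau_i},$$
and it updates $H$ in $O(m^2)$ operations when $\tau_i$ changes. Initialization, a sweep and the final projection each cost $O(dm^2)$.

Alternatively, let $B$ be a basis matrix for $V$ with rows $b_i^\top$, and maintain $C=(B^\top T^{-1}B)^{-1}$. By (2.1),
$$\frac1{b_i^\top Cb_i}=\min\{v^\top C^{-1}v:b_i^\top v=1\}=\frac1{\tau_i}+\frac1{r_i}.$$
Also $\Pi_\tau=BCB^\top T^{-1}$. The same updates now cost $O(dk^2)$ per sweep.

To use fast matrix multiplication, delay the updates as in [5]. Process the columns in batches of $m$. For a batch $S$, form $N=A_S^\top HA_S$ and split $S$ in half. Process the first half recursively using the block $N_{11}$, and let $\Delta$ be the diagonal matrix of the resulting changes in $\tau$. By the Woodbury identity, the current block for the second half is
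$$N_{22}-N_{21}\Delta(I+N_{11}\Delta)^{-1}N_{12}.$$
The inverse exists because $\det(I+N_{11}\Delta)$ is the ratio of the new and old values of $\det(ATA^\top)$. Process the second half recursively using this block.

A batch of size $n$ costs $c(n)=2c(n/2)+O(n^\omega)=O(n^\omega)$. Forming $N$ and refreshing $H$ cost $O(m^\omega)$ per batch, so a sweep costs $O(dm^{\omega-1})$. The same argument with $B$ gives $O(dk^{\omega-1})$.

## Appendix B. Linear-time sweeps on a hierarchy

We adapt the two-pass least squares recursion on trees [13]. Give published nodes $\tau_v=0$, with $u^2/0$ read as $0$ if $u=0$ and as $\infty$ otherwise. For $y,z\in[0,\infty]$, write $y\parallel z=(1/y+1/z)^{-1}$.

Fix $u_v=w$. Let $w^2/D_v$ be the minimum of $\sum_j u_j^2/\tau_j$ over the strict descendants of $v$. Let $w^2/O_v$ be the corresponding minimum over nodes outside the subtree of $v$. Then $D_v=\infty$ at a leaf and $O_v=\infty$ at the root. Put $h_v=\tau_v\parallel D_v$. Since
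$$\min\Big\{\sum_j w_j^2/y_j:\sum_j w_j=w\Big\}=\frac{w^2}{\sum_j y_j},$$
we have, with $c$ ranging over the children of $v$,
$$D_v=\sum_ch_c,\qquad O_c=(\tau_v\parallel O_v)+D_v-h_c,\qquad r_v=D_v\parallel O_v.$$
Published nodes, and nodes with $r_v=0$, are determined by the invariants and are not updated.

Order the nodes depth first. On entering $v$, compute $O_v$ from its parent and update $\tau_v$. The stored $D_v$ is current, because no descendant has yet changed in this pass. On leaving $v$, recompute $h_v$ and add its change to the parent's $D$. Each node takes constant time. For a reverse sweep, visit children in the opposite order and update $\tau_v$ on leaving, before recomputing $h_v$.

Finally, $\phi_\tau$ can be sampled from the root down, since marginalizing a Gaussian density minimizes its quadratic form. Draw the root from $N(0,h_{\rm root})$. Given $u_v$, draw independent $\zeta_c\sim N(0,h_c)$ for its children and set
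$$u_c=\zeta_c+\frac{h_c}{D_v}\Big(u_v-\sum_{c'}\zeta_{c'}\Big),$$
with all $u_c=0$ if $D_v=0$. This also takes $O(d)$ operations.
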